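# The Asymptotically Exact Price of Learning Bernoulli Demands in Online Stochastic Generalized Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much reward must be lost to demand learning in the online stochastic generalized assignment problem of Li, Li, Liu, Wang and Yan. Over $T$ periods, items of $m$ types arrive from a known i.i.d. distribution, each type at least $N$ times in expectation. Bins have integer capacities of at least $k$. Demands follow unknown distributions with means at least a fixed $q\in(0,1)$, and each demand is revealed after its item is packed or rejected. Let $\omega=\min\{m,T/k\}$, and let $\rho\in(q,1)$ solve $N\,\mathrm{kl}(q\,\|\,q/\rho)=\ln\omega$. Consider Bernoulli demands and algorithms that use a bin only while it has a free unit. We prove that the optimal worst-case loss against the linear programming benchmark is a $(1+o(1))(1-\rho)$ fraction, as $N$ and $\omega$ tend to infinity at any relative rates. The lower bound uses equally likely types and unit rewards. The matching algorithm solves entropy-regularized linear programs and allows any rewards and any number of bins.

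## 1 Introduction

In the online generalized assignment problem (GAP), each arriving item must at once be placed in a capacitated bin or turned away. A placed item earns a reward and uses up capacity equal to its demand. Li et al. [preprint] introduced a version in which rewards and arrival probabilities are known, but the demand distribution of each item type has to be learned. Each demand lies in $[0,1]$ and is seen only after the decision.

Their algorithm rejects an initial $\alpha$ fraction of the items, estimates the demands, and then rounds a linear program (LP). Suppose that the demands are Bernoulli with means at least $q$, that each of the $m$ types arrives at least $N$ times in expectation, and that all capacities are at least $k$. They obtain the ratio
$$\frac{1-\alpha}{1+\delta+\epsilon/q}\Big(1-\frac1{\sqrt{k+3}}\Big)$$
with probability at least $1-me^{-\alpha N/8}-me^{-\delta^2q^2\alpha N}-2me^{-\epsilon^2\alpha N}$. This probability bound is positive only if $\alpha N>8\ln m$ and $\epsilon^2\alpha N>\ln m$. The guarantee is therefore void when $N\le 8\ln m$, and otherwise it loses $\Omega((\ln m/N)^{1/3})$.

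The factor $m$ comes from a union bound over the types, so one might hope to remove it. We show that this is impossible, and we find the best guarantee that can take its place. The answer covers markets with so many types that their demands cannot all be estimated accurately, even by the end of the horizon.

**Contributions.** Call an algorithm *safe* if it uses a bin only while the bin has a free unit of capacity, as the algorithm of Li et al. does. Fix $q\in(0,1)$, let $T$ be the horizon, put $\omega=\min\{m,T/k\}$, and define $\rho\in(q,1)$ by
$$N\cdot \mathrm{kl}(q\,\|\,q/\rho)=\ln\omega ,$$
where kl is the binary relative entropy. Our main result concerns Bernoulli demands, safe algorithms and the LP benchmark. As $N,\omega\to\infty$, the best ratio that can be guaranteed in terms of $N$ and $\omega$ is
$$1-(1+o(1))(1-\rho).$$
Theorem 5.3 is the lower bound on the loss, and Theorem 4.3 gives the matching algorithm. In this setting there are three consequences.

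- If $\ln\omega/N$ tends to a positive constant, the optimal ratio tends to an explicit constant strictly between $q$ and $1$.
- If $\ln\omega=o(N)$, the optimal loss is $(1+o(1))\sqrt{2(1-q)\ln\omega/(qN)}$. This improves the exponent $1/3$ to $1/2$ and identifies the leading constant.
- Capacity matters only through $\omega$. Raising $k$ from $1$ to $N$ does not change the leading term.

The number $q/\rho$ is the upper confidence bound, at error probability $1/\omega$, for a type whose $N$ samples have average $q$. An online algorithm has those $N$ samples only after its last decision. Even so, it need lose no more, to first order, than this final confidence bound suggests. The reason is that a solution which keeps favoring underestimated types must keep losing entropy, and only about $\ln\omega$ entropy is available over the whole horizon.

For arbitrary demand distributions on $[0,1]$, the optimal ratio against the LP lies between $(1-1/k)\rho-o(1)$ and $\rho+o(1)$ in the same limit, with or without the safety restriction (Theorem 4.3 and Proposition 5.5).

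The choice of benchmark matters. The analysis of Li et al. compares with the LP, but their result is stated against an optimum that sees the realized demands. The LP does not bound that optimum. Against it, with Bernoulli demands and an unrestricted horizon, the best ratio is $0$ for safe algorithms and $1/2\pm O(N^{-1/2})$ for unrestricted ones (Proposition 5.6).

**Related work.** With known demand distributions, Alaei et al. [2013] obtain the ratio $1-1/\sqrt k$, and Alaei [2014] obtains $1-1/\sqrt{k+3}$ in the Bernoulli case. Jiang et al. [2022] find the tight guarantee for the $k$-unit problem. Devanur et al. [2019] and Kesselheim et al. [2018] allow unknown distributions, but their algorithms see an item's consumption before deciding. Bandits with knapsacks [Badanidiyuru et al., 2018, Immorlica et al., 2022] allow consumption to be revealed afterwards. The stochastic guarantees there are additive regret bounds, which do not determine the ratio above. Zhuo and Nagarajan [2026] learn policies for stochastic knapsack over repeated plays of an instance. Gupta and Rusmevichientong [2021] study many parameters with little data on each, in an offline model with an uncertain objective. To our knowledge, Li et al. is the only earlier work on the present model, and it gives no lower bound on the cost of learning.

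With one bin and equal rewards, our problem resembles prediction with expert advice. There, Cesa-Bianchi et al. [1997] found the sharp asymptotic regret, and Freund and Schapire [1999] proved matching bounds in terms of relative entropy. Our hard instance adapts the familiar idea of hiding good experts among many bad ones. The main new step is to show that this instance is asymptotically the worst for the whole assignment problem, where the unknown quantities appear in arbitrarily many hard constraints.

We use several existing ideas. Entropy regularization over a polytope appears in Koolen et al. [2010]. Russo and Zou [2016] bound selection bias by information, and Russo and Van Roy [2016] charge regret to a fixed entropy budget. Reserving capacity for a type in advance goes back at least to Feldman et al. [2009].

## 2 Preliminaries

Write $[j]=\{1,\dots,j\}$, $x^+=\max\{x,0\}$ and $\mathrm{kl}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.

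There is a set $U$ of bins with integer capacities $c_u\ge k\ge1$, and a set $V$ of $m$ types. In each of $T$ independent periods one item arrives. It has type $v$ with probability $p_v$, where $p_vT\ge N$. The algorithm sees the type, and either rejects the item or allocates it to a bin $u$. The demand is then drawn independently from a distribution $D_v$ on $[0,1]$ and revealed, even if the item was rejected. If the demand fits in the bin, it is deducted from the free capacity and the algorithm earns $r_{uv}\ge0$. Otherwise the allocation earns nothing and uses nothing.

Only the distributions $D_v$ are unknown. Their means $d_v$ are at least a known constant $q\in(0,1)$, which Li et al. denote by $\underline d$. We put
$$\omega=\min\{m,T/k\},\qquad \theta=\frac{\ln\omega}{N},\qquad M=\min\{N,\ln\omega\}.$$
Constants in $O(\cdot)$ depend only on $q$. In statements involving $M$, we assume that $M$ exceeds a sufficiently large constant depending on $q$.

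**Linear Program Benchmark.** For $a\in[q,1]^V$, let $\mathcal X(a)$ be the set of $x\ge0$ satisfying
$$\sum_{u}x_{uv}\le p_vT\quad(v\in V),\qquad \sum_v a_vx_{uv}\le c_u\quad(u\in U).$$
Let $w_v(x)=\sum_u r_{uv}x_{uv}$ be the revenue from type $v$, and let $\mathrm{LP}(a)=\max_{x\in\mathcal X(a)}\sum_vw_v(x)$. We assume that some reward is positive. The following observation is standard; compare Alaei et al. [2013].

**Lemma 2.1.** *If a safe algorithm places $x_{uv}$ items of type $v$ in bin $u$ in expectation, then $x\in\mathcal X(d)$. In particular, its expected reward is at most $\mathrm{LP}(d)$.*

*Proof.* A safe allocation always succeeds and is chosen before the demand is drawn. So the expected load of bin $u$ is $\sum_vd_vx_{uv}$, and this is at most $c_u$. The other constraints count expected arrivals. ∎

**Competitive Ratio.** Let ALG be the expected reward of an algorithm. Unless we say otherwise, its competitive ratio on a class of instances is the infimum of $\mathrm{ALG}/\mathrm{LP}(d)$. Its *loss* is one minus this ratio.

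**Rate Function.** For $g\in(q,1]$, define
$$\phi(g)=\mathrm{kl}(q\,\|\,q/g)=\ln g+(1-q)\ln\frac{1-q}{g-q}.$$

**Lemma 2.2.** *The function $\phi$ is convex and decreases strictly from $\infty$ to $0$. Let $\rho=\phi^{-1}$ and $\lambda=1-\rho$. Then:*

*(a) $\lambda(t)$ is increasing, and $\lambda(t)/\sqrt t$ is decreasing with limit $\sqrt{2(1-q)/q}$ as $t\downarrow0$;*

*(b) $N^{-1/2}=O(M^{-1/2})\,\lambda(\theta)$.*

*Proof.* The function $-\phi'(g)=\frac{q(1-g)}{g(g-q)}$ is positive and decreasing on $(q,1)$, which gives the first assertion. Integrating it gives
$$\frac{\phi(1-y)}{y^2}=\int_0^1\frac{qz\,dz}{(1-yz)(1-q-yz)}.$$
The right side increases with $y$ and tends to $q/(2(1-q))$ as $y\downarrow 0$. This proves (a). By (a), $\lambda(\theta)\ge\lambda(1)\sqrt{\min\{1,\theta\}}=\lambda(1)\sqrt{M/N}$, which proves (b). ∎

The number $\rho$ in the introduction is $\rho(\theta)$.

**Lemma 2.3.** *Let $\bar X$ be the average of $\ell$ i.i.d. variables in $[0,1]$ with mean $d$. If $y\in(q,1)$ and $yd\ge q$, then $\Pr[\bar X\le yd]\le e^{-\ell\phi(y)}$.*

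*Proof.* By Hoeffding [1963, Theorem 1], for $0<a<b<1$, an average of $\ell$ independent $[0,1]$-valued variables of mean $b$ is at most $a$ with probability at most $e^{-\ell\,\mathrm{kl}(a\|b)}$. Multiply our variables by $q/(yd)\le1$, and take $a=q$ and $b=q/y$. ∎

## 3 Regularized LP

This section treats the learning problem on its own. Section 4 turns its output into a packing.

**Definition 3.1.** A *plan* is a pair $(x,a)$ with $a\in[q,1]^V$ and $x\in\mathcal X(a)$. Its *value* is
$$\mathrm{val}(x,a)=\sum_v w_v(x)\min\{1,a_v/d_v\}.$$

The value discounts the revenue of each type by the factor by which its demand was underestimated. We want a sequence of plans with large average value.

Let $B=\mathrm{LP}(q\mathbf 1)$ and $\mu_v=\max\{w_v(x):x\in\mathcal X(q\mathbf 1)\}$. Both are known in advance. Types with $\mu_v=0$ earn nothing and are omitted from the sums below. For real $A$, define the concave function
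$$F_A(x)=\sum_v w_v(x)\Big(A+1-\ln\frac{w_v(x)}{\mu_v}\Big),\qquad 0\ln0=0.$$

The *regularized procedure* takes an integer $K\ge2$ and an integer block length $\tau T\geq 1$, where $K\tau\le1$. It observes the first $K$ consecutive blocks of that length. Its parameters are
$$\ell=\lceil\tau N\rceil,\qquad \ell'=(1-1/K)\ell,\qquad \Lambda=\ln(\omega/q^2)+K\ln K,$$
$$\gamma=\rho\Big(\frac{\Lambda}{K\ell'}\Big),\qquad \kappa=\ell'|\phi'(\gamma)|,\qquad \sigma=\kappa\gamma+\frac{\ln(\omega/q^2)}K,\qquad A_i=i\sigma-\ln(\omega/q^2).$$
It starts from $a^0=q\mathbf 1$ and does the following after block $i\in[K]$.

1. Let $\hat d^{\,i}_v$ be the average of the first $\ell$ demands of type $v$ in block $i$. If fewer than $\ell$ such items arrived, count each missing demand as $1$.
2. Set $a^i_v=\max\{a^{i-1}_v,\hat d^{\,i}_v\}$.
3. Output $(x^i,a^i)$, where $x^i$ is the maximizer of $F_{A_i}$ over $\mathcal X(a^i)$ of least Euclidean norm.

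Step 2 takes a maximum, and not an average, so that the feasible regions are nested.

**Analysis.** For $0\le i\le K$, let $\Phi_i=\max_{x\in\mathcal X(a^i)}F_{A_i}(x)$. We first show that this potential can grow in expectation only when the plans have value.

**Claim 3.2.** *For each $i\in[K]$, $\ \mathbb E[\Phi_i-\Phi_{i-1}]\le\kappa\,\mathbb E[\mathrm{val}(x^i,a^i)]$.*

*Proof.* Condition throughout on the first $i-1$ blocks. Write $W_v=w_v(x^i)$ and $g_v=\min\{1,a^i_v/d_v\}$.

We have $x^i\in\mathcal X(a^i)\subseteq\mathcal X(a^{i-1})$, and the last set is fixed and convex. So it contains $\mathbb Ex^i$, and $\Phi_{i-1}\ge F_{A_{i-1}}(\mathbb Ex^i)$. Since $w_v$ is linear, this gives
$$\mathbb E\Phi_i-\Phi_{i-1}\le\sum_v\mathbb E\Big[W_v\Big(\sigma-\ln\frac{W_v}{\mathbb EW_v}\Big)\Big].\tag{1}$$
Terms with $\mathbb EW_v=0$ vanish. Fix any other $v$.

Almost surely $g_v>q$. If $d_v<1$, this follows from $a_v^i\ge q$, and if $d_v=1$, then $a^i_v=1$. For $y\in(q,1)$, the event $g_v\le y$ requires both $q\le yd_v$ and $\hat d^{\,i}_v\le yd_v$. Replacing the padding in Step 1 by fresh draws from $D_v$ can only lower $\hat d^{\,i}_v$, and turns it into an average of $\ell$ i.i.d. draws. Lemma 2.3 therefore gives $\Pr[g_v\le y]\le e^{-\ell\phi(y)}$. Thus $\ell\phi(g_v)$ is stochastically dominated by an exponential variable of mean one, and
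$$\mathbb E\,e^{\ell'\phi(g_v)}\le K.$$

Apply Jensen's inequality under the probability measure with density $W_v/\mathbb EW_v$. It gives
$$\mathbb E\Big[W_v\Big(\ell'\phi(g_v)-\ln\frac{W_v}{\mathbb EW_v}\Big)\Big]\le\mathbb E[W_v]\,\ln\mathbb E\,e^{\ell'\phi(g_v)}\le \mathbb E[W_v]\ln K.\tag{2}$$
The convex function $\phi$ lies above its tangent at $\gamma$, and $\ell'\phi(\gamma)=\Lambda/K$. Hence
$$\ell'\phi(g_v)\ge\Lambda/K-\kappa(g_v-\gamma)=\sigma+\ln K-\kappa g_v.\tag{3}$$
By (2) and (3), the term for $v$ in (1) is at most $\kappa\,\mathbb E[W_vg_v]$. Sum over $v$ and remove the conditioning. ∎

Next we show that the potential must grow.

**Claim 3.3.** $\ \mathbb E[\Phi_K-\Phi_0]\ge K\kappa\gamma\big(1-\frac3q\sqrt{K/\ell}\big)\mathrm{LP}(d)$.

*Proof.* We first check that $\sum_v\mu_v\le\omega B$. Each $\mu_v$ is at most $B$, so the sum is at most $mB$. Now let $r_v^*=\max_ur_{uv}$, so that $\mu_v\le p_vTr^*_v$. Since $\omega\ge1$, we have $k\le T$, and it is feasible to send $kp_v$ items of each type $v$ to a bin attaining $r_v^*$. Hence $B\ge k\sum_vp_vr^*_v\ge(k/T)\sum_v\mu_v$.

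The maximum of $w(A+1-\ln(w/\mu))$ over $w\ge0$ is $\mu e^A$. It follows that $\Phi_0\le e^{A_0}\omega B=q^2B$.

Let $x^*$ be optimal for $\mathrm{LP}(d)$, and define
$$\tilde x_{uv}=x^*_{uv}\min\{1,d_v/a^K_v\},\qquad R=\sum_vw_v(\tilde x).$$
Then $\tilde x\in\mathcal X(a^K)$ and $w_v(\tilde x)\le\mu_v$, so $\Phi_K\ge(A_K+1)R$. Also $R\ge q\,\mathrm{LP}(d)\ge q^2B\ge\Phi_0$, where the middle inequality uses $q\,\mathcal X(q\mathbf 1)\subseteq\mathcal X(d)$. Therefore
$$\Phi_K-\Phi_0\ge A_KR=K\kappa\gamma R.$$

It remains to bound $\mathbb ER$. Let $n$ be the number of arrivals of type $v$ in block $i$. With the same replacement of the padding as before,
$$\hat d^{\,i}_v\le\bar X+(\ell-n)^+/\ell,$$
where $\bar X$ is an average of $\ell$ independent draws from $D_v$. The variable $n$ stochastically dominates a binomial variable with mean $\tau N\in(\ell-1,\ell]$. In the $L^2$ norm, this gives $\|(\ell-n)^+\|_2\le1+\sqrt\ell$, and so $\|(\hat d^{\,i}_v-d_v)^+\|_2\le3/\sqrt\ell$. Since $a^0_v\le d_v$,
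$$\mathbb E(a^K_v-d_v)^+\le\Big(\sum_{i=1}^K\|(\hat d^{\,i}_v-d_v)^+\|_2^2\Big)^{1/2}\le3\sqrt{K/\ell}.$$
Finally, $\min\{1,d_v/a^K_v\}\ge1-(a^K_v-d_v)^+/q$. Thus $\mathbb ER\ge(1-\frac3q\sqrt{K/\ell})\mathrm{LP}(d)$. ∎

Summing Claim 3.2 over $i$, applying Claim 3.3 and dividing by $K\kappa>0$ proves the result of this section.

**Theorem 3.4.** *For arbitrary demand distributions on $[0,1]$ with means at least $q$, the regularized procedure satisfies*
$$\frac1K\sum_{i=1}^K\mathbb E[\mathrm{val}(x^i,a^i)]\ge\left(\rho\Big(\frac{\Lambda}{(K-1)\ell}\Big)-\frac3q\sqrt{\frac K\ell}\right)\mathrm{LP}(d).$$

## 4 Main algorithm

Algorithm 1 divides the horizon into $K+1$ blocks and carries out plan $i$ during block $i+1$. It treats the first block recursively in the same way, so almost no time is spent on sampling alone.

```
Algorithm 1: Regularized GAP Algorithm
Parameters: K = ⌈M^(1/3)⌉ and an integer h with 1 ≤ h ≤ k

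 1: split each bin into slots with integer sizes in [h, 2h−1]
 2: independently give each slot a uniform date in [T]
    and a uniform mark in [0,1]
 3: set T_0 = T and T_j = ⌊T_(j−1)/(K+1)⌋;
    let J be the last index with T_J ≥ 1
 4: for j = J, J−1, ..., 1 do
 5:     for i = 1, ..., K do
 6:         after period i·T_j, compute plan i, denoted (x,a), of the
            regularized procedure with block length T_j
 7:         let I be the block of periods i·T_j + 1, ..., (i+1)·T_j
 8:         each slot dated in I independently joins at most one queue:
            a slot of bin u joins queue v with probability a_v·x_uv/c_u
 9:         sort each queue by increasing mark
10:         during I, put each item of type v in the first slot of queue v
            with at least one free unit; reject it if there is none
11:         empty all queues
12: reject all items that arrive outside these blocks
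```

The blocks used at stage $j$ lie in $(T_j,T_{j-1}]$, so the stages do not conflict. The probabilities in Step 8 sum to at most one because $x\in\mathcal X(a)$. No slot is ever overfilled, so the algorithm is safe. The plans depend only on the observed types and demands, and are therefore independent of the dates and marks.

**Analysis.** Let $\eta=1$ if all demands are Bernoulli, and $\eta=1-1/h$ otherwise. The first lemma shows that the queues collect nearly the value of a plan, although the algorithm does not know that value.

**Lemma 4.1.** *Suppose that Steps 8–10 carry out a plan $(x,a)$ in a block of $\tau T$ periods. Conditional on the earlier types and demands, the expected reward in the block is at least*
$$\eta\,\tau\Big(1-5\sqrt{\tfrac{h}{q\tau N}}\Big)\mathrm{val}(x,a).$$

*Proof.* Fix a type $v$. Put $\nu=\tau Tp_vd_v\ge q\tau N$ and $\delta=\sqrt{2h/\nu}$. We may assume $\delta\le1$, since otherwise the claimed bound is not positive.

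Fix a slot of size $z$ in bin $u$. It joins queue $v$ in this block with probability $\tau a_vx_{uv}/c_u$. Condition on this event, and on its mark being $y\min\{1,d_v/a_v\}$ for some $y\in[0,1]$.

Let $Q$ be the total size of the slots ahead of it. This is a sum of independent variables in $[0,2h-1]$, and
$$\mathbb EQ\le y\min\{1,d_v/a_v\}\,\tau a_v\sum_{u'}x_{u'v}\le y\nu .$$
So $\operatorname{Var}Q\le(2h-1)\nu$. Let $Y$ be the total demand of all type-$v$ arrivals in the block. It is independent of $Q$, with mean $\nu$ and variance at most $\nu$.

Call the slot *exhausted* if it ends the block with less than one free unit. If it is not exhausted, then every item of type $v$ went to it or to a slot ahead of it, so $Y-Q\le2h$. When $1-y>\delta^2$, Chebyshev's inequality bounds the probability of this by
$$\frac{2h\nu}{((1-y)\nu-2h)^2}=\frac{\delta^2}{(1-y-\delta^2)^2}.$$
Averaged over $y\in[0,1]$, the probability of not being exhausted is at most
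$$\delta^2+\int_0^\infty\min\{1,\delta^2/t^2\}\,dt\le3\delta.$$
So, given only that it joins the queue, the slot is exhausted with probability at least $(1-3\delta)\min\{1,d_v/a_v\}$.

An exhausted slot has load at least $\eta z$. As in Lemma 2.1, the expected number of items in the slot is its expected load divided by $d_v$. The slot's expected reward from type $v$ in this block is thus at least
$$\frac{\tau a_vx_{uv}}{c_u}\cdot\frac{r_{uv}\,\eta z}{d_v}\,(1-3\delta)\min\Big\{1,\frac{d_v}{a_v}\Big\}=\eta\tau(1-3\delta)\,\frac z{c_u}\,r_{uv}x_{uv}\min\Big\{1,\frac{a_v}{d_v}\Big\}.$$
The slot sizes in bin $u$ sum to $c_u$, and $3\delta\le5\sqrt{h/(q\tau N)}$. Summing over slots and types proves the lemma. ∎

**Lemma 4.2.** *Algorithm 1 satisfies*
$$\frac{\mathrm{ALG}}{\mathrm{LP}(d)}\ge\eta\Big(1-\big(1+O(M^{-1/6})\big)\lambda(\theta)-O\big(\sqrt{K(K+h)/N}\big)\Big).$$

*Proof.* Let $\tau_j=T_j/T\le(K+1)^{-j}$. By Theorem 3.4 and Lemma 4.1, stage $j$ earns at least
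$$\eta K\tau_j\left(1-\lambda\Big(\frac{\Lambda}{(K-1)\tau_jN}\Big)-O\Big(\sqrt{\frac{K+h}{\tau_jN}}\Big)\right)\mathrm{LP}(d).\tag{4}$$
We sum the three terms separately.

First, $T_{j-1}-T_j\le KT_j+K$, $T_J\le K$ and $J\le\log_2T$. Since $T\ge N$,
$$\sum_jK\tau_j\ge1-K(J+1)/T=1-O(K/\sqrt N).$$

For the other two terms we use
$$\sum_jK\sqrt{\tau_j}\le\frac K{\sqrt{K+1}-1}=\sqrt{K+1}+1.\tag{5}$$
The argument of $\lambda$ in (4) is at least $\theta$. So Lemma 2.2(a) and (5) give
$$\sum_jK\tau_j\,\lambda\Big(\frac{\Lambda}{(K-1)\tau_jN}\Big)\le\lambda(\theta)\sqrt{\frac{\Lambda}{\ln\omega}}\cdot\frac{\sqrt{K+1}+1}{\sqrt{K-1}}.$$
Here $\Lambda/\ln\omega=1+O(K\ln K/M)$, and the last fraction is $1+O(K^{-1/2})$. Both are $1+O(M^{-1/6})$.

Finally, by (5), the error terms in (4) sum to $O(\sqrt{K(K+h)/N})$. ∎

**Theorem 4.3.** *Fix $q\in(0,1)$, and allow any number of bins, any rewards and any arrival probabilities with $p_vT\ge N$.*

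*(a) For Bernoulli demands, Algorithm 1 with $h=1$ has competitive ratio at least $1-(1+O(M^{-1/6}))\lambda(\theta)$.*

*(b) For arbitrary demands on $[0,1]$, Algorithm 1 with $h=\min\{k,\lceil N^{1/4}\rceil\}$ has competitive ratio at least $(1-1/k)\rho(\theta)-O(M^{-1/6})$.*

*Proof.* In (a), the last error in Lemma 4.2 is $O(K/\sqrt N)$, which is $O(M^{-1/6})\lambda(\theta)$ by Lemma 2.2(b). In (b), both $K$ and $h$ are $O(N^{1/3})$, so that error is $O(N^{-1/6})$. Also $\eta\ge1-1/k-N^{-1/4}$ and $N\geq M$. ∎

## 5 Lower bound

We now show that no safe algorithm improves on the leading term of Theorem 4.3(a).

**Construction.** Fix positive integers $m,N,k$. Let $T=mN$ and $p_v=1/m$, and let all rewards be $1$. Set
$$\varepsilon=M^{-1/3},\qquad g=\rho\big((1-2\varepsilon)\theta\big),\qquad c=k\lceil MN/k\rceil,\qquad s=\frac c{qN},\qquad \pi=\frac sm.$$
There are $c/k$ bins of capacity $k$. The proof uses only the total capacity, so a single bin of capacity $c$ works too. From $MN\le c\le MN+k$ and $\omega\ge e^M$ we get
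$$s\ge M,\qquad \pi\le\frac{M+1}{q\,\omega}\le\frac12.\tag{6}$$

Each type is independently *light* with probability $\pi$, and *heavy* otherwise. Light types have Bernoulli demand with mean $q$, and heavy types have Bernoulli demand with mean $q/g<1$. The algorithm may know everything except these labels. Expectations below include the labels.

**Analysis.** There are just about enough light items to fill the bins.

**Lemma 5.1.** $\ \mathbb E[\mathrm{LP}(d)]\ge Ns\big(1-(1-g)M^{-1/2}\big)$.

*Proof.* Let $S$ be the number of light types, and let $S'=\min\{S,s\}$. The LP can take $NS'$ light items and $gN(s-S')$ heavy items. Their load is $qNs=c$, and enough heavy items exist because $m\ge s$. Hence $\mathrm{LP}(d)\ge Ns-(1-g)N(s-S')$. Since $S$ has mean $s$ and variance at most $s$, we have $\mathbb E[s-S']\le\sqrt s\le sM^{-1/2}$. ∎

Fix a safe algorithm. Let $X_{\rm L}$ and $X_{\rm H}$ be the expected numbers of light and heavy items that it packs. Lemma 2.1 gives $qX_{\rm L}+(q/g)X_{\rm H}\le c$, that is,
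$$X_{\rm H}\le g\,(Ns-X_{\rm L}).\tag{7}$$
The next lemma says that the algorithm misses almost all light items.

**Lemma 5.2.** $\ X_{\rm L}=O(\varepsilon)Ns$.

*Proof.* Fix $v$, and let $X_v$ be the number of packed items of type $v$. Let $P_v$ and $Q_v$ be the joint laws of the input sequence and the algorithm's coins, given that $v$ is light and heavy respectively. The other labels are independent of the label of $v$, so $dP_v/dQ_v=e^Z$ with $Z=\sum_{t\le T}Z_t$. Here $Z_t=0$ if item $t$ is not of type $v$. Otherwise $Z_t=\ln g$ if its demand is $1$, and $Z_t=\beta:=\ln\frac{1-q}{1-q/g}$ if its demand is $0$.

Under $P_v$ the $Z_t$ are i.i.d. Since $q\ln g+(1-q)\beta=\phi(g)$,
$$\mathbb E_{P_v}Z=N\phi(g)=(1-2\varepsilon)\ln\omega .$$
Lemma 2.2(a) gives $|\ln g|\le(1-g)/q=O(\sqrt\theta)$, and hence $\beta=O(\sqrt\theta+\theta)$. Thus
$$\operatorname{Var}_{P_v}Z\le N(\ln^2g+\beta^2)=O(N\theta+N\theta^2)=O\big((\ln\omega)^2/M\big).$$
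By Chebyshev's inequality, the event $E=\{Z>(1-\varepsilon)\ln\omega\}$ has $P_v(E)=O(1/(\varepsilon^2M))=O(\varepsilon)$.

Outside $E$ we change measure. On $E$ we bound $X_v$ by the number of arrivals of type $v$, which has mean $N$ and variance at most $N$. This gives
$$\mathbb E_{P_v}X_v\le\omega^{1-\varepsilon}\,\mathbb E_{Q_v}X_v+NP_v(E)+\sqrt N=\omega^{1-\varepsilon}\,\mathbb E_{Q_v}X_v+O(\varepsilon)N.$$
Multiplying by $\pi$ and summing over $v$, we obtain
$$X_{\rm L}\le\frac{\pi\,\omega^{1-\varepsilon}}{1-\pi}X_{\rm H}+O(\varepsilon)Ns.$$
By (6), the coefficient of $X_{\rm H}$ is at most $\frac{2(M+1)}qe^{-M^{2/3}}=O(\varepsilon)$. By (7), $X_{\rm H}\le Ns$. ∎

**Theorem 5.3.** *Fix $q\in(0,1)$. Let $m,N,k$ be positive integers and $T=mN$, with $M$ sufficiently large. For every randomized safe algorithm, there is a Bernoulli instance with $m$ equally likely types, unit rewards and bins of capacity $k$ on which*
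$$\frac{\mathrm{ALG}}{\mathrm{LP}(d)}\le1-\big(1-O(M^{-1/3})\big)\lambda(\theta).$$

*Proof.* By (7) and Lemma 5.2, the expected reward is
$$X_{\rm L}+X_{\rm H}\le gNs+(1-g)X_{\rm L}\le Ns\big(1-(1-O(\varepsilon))(1-g)\big).$$
Comparing with Lemma 5.1, some fixed labeling has ratio at most $1-(1-O(\varepsilon))(1-g)$. Lemma 2.2(a) gives $1-g\ge\sqrt{1-2\varepsilon}\,\lambda(\theta)$. ∎

Together with Theorem 4.3(a), this proves the main result.

**Corollary 5.4.** *Fix $q\in(0,1)$. Let $\Gamma(m,N,k)$ be the optimal competitive ratio of safe algorithms on Bernoulli instances with $m$ equally likely types, horizon $mN$ and capacities at least $k$. As $M\to\infty$,*
$$1-\Gamma(m,N,k)=\big(1\pm O(M^{-1/6})\big)\big(1-\rho(\theta)\big).$$

To first order, all of this loss is due to learning. An algorithm that knows $d$ can carry out the plan $(x^*,d)$, with $x^*$ optimal for $\mathrm{LP}(d)$, over the whole horizon. By Lemma 4.1 it loses only $O(N^{-1/2})$, which is $O(M^{-1/2})\lambda(\theta)$. Corollary 5.4 therefore also holds when the benchmark is the best safe online algorithm that knows the distributions.

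For $q=1/2$, the value used for illustration by Li et al., the formula is
$$\rho(\theta)=\frac1{1+\sqrt{1-e^{-2\theta}}}.$$
For example, let $k\le N$ and $N=\lfloor8\ln m\rfloor$, where their guarantee is void. As $m\to\infty$, the optimal ratio tends to $\rho(1/8)\approx0.680$.

**Unsafe algorithms.** Once demands other than $0$ and $1$ are allowed, the lower bound needs no restriction on the algorithm.

**Proposition 5.5.** *The bound of Theorem 5.3 holds for every online algorithm, safe or not, on instances with one bin of capacity at least $k$ and demands in $\{N^{-1/2},1\}$.*

*Proof.* Use the construction with one bin, and replace every zero demand by $N^{-1/2}$. Each mean grows by a factor of at most $1+N^{-1/2}/q$, so the LP value shrinks by at most that factor.

Let $X_{\rm L}$ and $X_{\rm H}$ count only the items packed while a full unit is free. Inequality (7) still holds and the likelihood ratios are unchanged, so Lemma 5.2 still holds. Once less than one unit is free, at most $\sqrt N$ further items fit. The bound on the ratio thus increases by $O(N^{-1/2})$, which is absorbed by Lemma 2.2(b). ∎

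**Clairvoyant benchmark.** Let OPT be the expected reward of the offline optimum that sees all arrivals and realized demands. Lemma 2.1 of Li et al. states that $\mathrm{OPT}\le\mathrm{LP}(d)$. This fails because the optimum packs every zero-demand item for free. With one bin of capacity $k$ and one type of unit reward and Bernoulli demand with mean $q$, we have $\mathrm{OPT}\ge(1-q)T$ and $\mathrm{LP}(d)\le k/q$. Their guarantee should therefore be read against the LP, as we have read it.

**Proposition 5.6.** *Fix $q\in(0,1)$. Consider Bernoulli instances with $p_vT\ge N\geq 1$ and capacities at least $k$, where $m$ and $T$ are unrestricted. Against OPT, the optimal ratio is $0$ for safe algorithms and $\frac12\pm O(N^{-1/2})$ for arbitrary online algorithms.*

*Proof.* The first assertion follows from the example above and Lemma 2.1, by letting $T\to\infty$.

For the algorithm, let $R_0=\sum_vp_vT(1-d_v)\max_ur_{uv}$. The optimum earns at most $R_0$ from zero-demand items. The expected numbers of unit-demand items that it packs form a point of $\mathcal X(\mathbf 1)$. Hence $\mathrm{OPT}\le R_0+\mathrm{LP}(\mathbf 1)$. Sending every item to its most rewarding bin earns at least $R_0$, because a zero demand always fits. By Lemma 4.1, carrying out an optimal solution of $\mathrm{LP}(\mathbf 1)$, with $a=\mathbf 1$ and $\tau=h=1$, earns $(1-O(N^{-1/2}))\mathrm{LP}(\mathbf 1)$. Choose between these two algorithms with a fair coin.

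For the hard instance, take one bin of capacity $c=\max\{k,\lceil N\rceil\}$ and let $T\to\infty$. Type 1 has probability $c/T$, demand $1$ and reward $1$. Type 2 has the remaining probability, Bernoulli demand with mean $q$, and reward $c/((1-q)T)$. Packing up to $c$ items of type 1 and all zero-demand items shows that $\mathrm{OPT}\ge2c-\sqrt c-o(1)$.

Before the bin is full, an online algorithm packs at most $c/q$ items of type 2 in expectation, and they earn $o(1)$. Apart from these, each period earns at most $c/T$ in expectation. That reward comes from type 1 if the bin is not full, and from a zero-demand item of type 2 if it is. Hence $\mathrm{ALG}\le c+o(1)$, and the ratio is at most $\frac12+O(N^{-1/2})$. ∎

## 6 Conclusions

For Bernoulli demands with means at least a fixed $q$, we have found the optimal worst-case loss of safe algorithms against the LP, up to a factor $1+o(1)$ as $N,\omega\to\infty$. It is governed by the equation $N\,\mathrm{kl}(q\|q/\rho)=\ln\omega$, and one bin with equal rewards is already the hardest case to this order. Our results do not give the sharp constant when $N$ or $\omega$ stays bounded. For general demands and fixed $k$, a factor $1-1/k$ remains between our bounds. The algorithm also relies on the model's assumption that rejected items reveal their demands.

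## References

S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 43(2):930–972, 2014.

S. Alaei, M. Hajiaghayi, and V. Liaghat. The online stochastic generalized assignment problem. In *APPROX-RANDOM*, pages 11–25, 2013.

A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *Journal of the ACM*, 65(3), 2018.

N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth. How to use expert advice. *Journal of the ACM*, 44(3):427–485, 1997.

N. R. Devanur, K. Jain, B. Sivan, and C. A. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *Journal of the ACM*, 66(1), 2019.

J. Feldman, A. Mehta, V. Mirrokni, and S. Muthukrishnan. Online stochastic matching: Beating $1-1/e$. In *FOCS*, 2009.

Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

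V. Gupta and P. Rusmevichientong. Small-data, large-scale linear optimization with uncertain objectives. *Management Science*, 67(1):220–241, 2021.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. *Journal of the ACM*, 69(6), 2022.

J. Jiang, W. Ma, and J. Zhang. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. In *SODA*, 2022.

T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. Primal beats dual on online packing LPs in the random-order model. *SIAM Journal on Computing*, 47(5):1939–1964, 2018.

W. M. Koolen, M. K. Warmuth, and J. Kivinen. Hedging structured concepts. In *COLT*, 2010.

Y. Li, Z. Li, L. Liu, H. Wang, and Z. Yan. Online stochastic generalized assignment problem with demand learning. Preprint.

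D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

Z. Zhuo and V. Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.
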